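# The Exact Class of Admissible Minimax Estimators of a Multivariate Normal Mean in the Strawderman–Alam Family

Claude

*Autonomous unpublished manuscript*

We study estimation of the mean of $N_p(\theta,I_p)$, $p\ge3$, under quadratic loss. The generalized Bayes estimator with mixing density $\lambda^{-a}(1-\lambda)^b$, where $a<1+p/2$ and $b>-1$, is shown to be minimax if and only if $a\ge3-p/2$ and $b\ge b_p(a)$. For $a>3-p/2$, the threshold $b_p(a)$ is determined by the unique solution of two equations, and it lies strictly below the range of Stein's sufficient condition. The gap is evaluated as $a\downarrow3-p/2$ with $p$ fixed, and as $p\to\infty$ with $a$ fixed. The main tool is that multiplying a mixing density by a nonincreasing log-concave function never increases the maximum risk.

*Key words and phrases:* admissible, minimax, generalized Bayes, quadratic loss, log-concavity.

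## 1. INTRODUCTION

Suppose that $X\sim N_p(\theta,I_p)$ with $p\ge3$, and that an estimator $\delta$ of $\theta$ is judged by its risk $R(\theta,\delta)=E\|\delta(X)-\theta\|^2$. The minimax value is $p$, the risk of $X$. Stein (1956) and James and Stein (1961) found that $X$ is dominated by estimators of the form $(1-\phi(\|X\|^2)/\|X\|^2)X$. For generalized Bayes estimators of this form, Brown (1971) gave an integral test for admissibility. Minimaxity is usually obtained from the sufficient condition of Stein (1973),
$$
4\phi'(w)+\phi(w)\{2(p-2)-\phi(w)\}/w\ge0\qquad\text{for all }w>0. \tag{1.1}
$$

Our main subject is the family $\delta_{a,b}$, $a<1+p/2$, $b>-1$, given by
$$
\phi_{a,b}(w)=w\,\frac{\int_0^1\lambda^{p/2-a+1}(1-\lambda)^be^{-w\lambda/2}\,d\lambda}{\int_0^1\lambda^{p/2-a}(1-\lambda)^be^{-w\lambda/2}\,d\lambda}.
$$
Strawderman (1971) and Berger (1976) treated $b=0$, Faith (1978) treated $b\ge0$, and Alam (1973) treated a segment of the line $a=b+2$. Maruyama (1998) unified these results by proving that $\delta_{a,b}$ is admissible and minimax when
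$$
3-p/2\le a\le2,\qquad b\ge-(a+p/2-3)/p. \tag{1.2}
$$
More general mixing densities were studied by Fourdrinier, Strawderman and Wells (1998) and Maruyama and Matsuda (2023). Maruyama and Matsuda (2024) proved minimaxity for $b<0$ and $b+1\ge(20-8a)/(3p+2-2a)$, under a further algebraic condition. Using interval arithmetic, they also covered the half-Cauchy prior, $(a,b)=(1/2,-1/2)$, for $p\ge7$. These results give sufficient conditions, and every estimator they cover satisfies (1.1).

In this paper we characterize the minimax members of the family in every dimension $p\ge3$. There is a continuous function $b_p$ such that $\delta_{a,b}$ is admissible and minimax **if and only if**
$$
3-p/2\le a\le2,\qquad b\ge b_p(a). \tag{1.3}
$$
We have $b_p(3-p/2)=0$. For larger $a$ we do not obtain a closed form, but we prove that $b_p(a)$ is the only value of $b$ for which the risk curve is tangent to the level $p$. Condition (1.1) has its own threshold $\bar b_p(a)$, and $b_p(a)<\bar b_p(a)$ whenever $a>3-p/2$. Thus no argument based on (1.1) can give the whole class (1.3).

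Section 2.1 proves a comparison theorem for general mixing densities. Section 2.2 determines the sign pattern of the left side of (1.1) for $\phi_{a,b}$, and reduces (1.1) to a check at one explicit point. Section 2.3 proves (1.3) and extends its sufficiency to the mixing densities $\lambda^{-a}(1-\lambda)^bh(\lambda)$ with $h$ nonincreasing and log-concave. Section 2.4 measures the improvement. For example, with $p$ fixed and $\varepsilon=a+p/2-3\downarrow0$, the bound in (1.2) is $-\varepsilon/p$, whereas
$$
\bar b_p(a)\sim-\frac{\varepsilon}{p}\log\frac1\varepsilon,\qquad b_p(a)\sim-\frac{2\varepsilon}{p}\log\frac1\varepsilon .
$$

## 2. THE MAIN RESULT

### 2.1. Comparison of Generalized Bayes Estimators

Put $\nu=p/2$, $T=\|X\|^2/2$ and $\mu=\|\theta\|^2/2$. By a mixing density we mean a function $\pi\ge0$ on $(0,1)$ with $0<\int_0^1\lambda^\nu\pi(\lambda)\,d\lambda<\infty$. Let $\theta\mid\lambda\sim N_p(0,\lambda^{-1}(1-\lambda)I_p)$, and let $\lambda$ have the possibly improper density $\pi$. The marginal density of $X$ is then proportional to $m(T)$, where
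$$
m(t)=\int_0^1\lambda^\nu\pi(\lambda)e^{-t\lambda}\,d\lambda .
$$
The generalized Bayes estimator is $\delta_\pi=(1-k(T))X$ with $k=-m'/m$. Here $k(t)\in(0,1)$ is the posterior mean of $\lambda$, and $-k'(t)\in(0,1)$ is its posterior variance.

For any bounded $k$ with bounded derivative, Stein's identity gives
$$
G(\mu;k):=\tfrac12\{p-R(\theta,(1-k(T))X)\}=E_\mu D_k(T),\qquad D_k(t)=pk+2tk'-tk^2. \tag{2.1}
$$
Minimaxity means $G\ge0$, and (1.1) means $D_k\ge0$.

**THEOREM 2.1.** *Let $\pi$ and $h\pi$ be mixing densities, where $h\ge0$ is nonincreasing and log-concave on $(0,1)$.*

(A) $\sup_\theta R(\theta,\delta_{h\pi})\le\sup_\theta R(\theta,\delta_\pi)$.

(B) *If $\delta_\pi$ is minimax and $h$ is strictly decreasing, then $R(\theta,\delta_{h\pi})<p$ for every $\theta$.*

(C) *If $\delta_\pi$ satisfies (1.1), so does $\delta_{h\pi}$.*

The proof compares $\delta_{h\pi}$ with a rescaled version of $\delta_\pi$, the scale being chosen separately for each $\theta$. Two of its ingredients are known. The variance comparison in Step 1 is the crossing argument of Karlin and Novikoff (1963); see also Whitt (1985). The decomposition of the risk given $\|X\|$ in Step 3 was used for bounded means by Marchand and Perron (2001).

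*Proof.* Let $k$ and $\tilde k$ correspond to $\pi$ and $h\pi$.

*Step 1.* The covariance inequality gives $\tilde k\le k$, strictly if $h$ is strictly decreasing. The function $k$ decreases strictly to the left end point of the support of $\pi(\lambda)\,d\lambda$, and $\tilde k$ exceeds that end point. Hence
$$
\tilde k(t)=k(\sigma(t))
$$
defines a differentiable function $\sigma(t)\ge t$. If $h$ is strictly decreasing, then $\sigma(t)>t$.

Fix $t>0$. Let $\tilde f$ be the posterior density of $\lambda$ under $h\pi$ at $t$, and let $f$ be that under $\pi$ at $\sigma(t)$. They have the same mean, and $\tilde f=\omega f$, where $\omega(\lambda)\propto h(\lambda)e^{(\sigma(t)-t)\lambda}$ is log-concave. So there are $l\le r$ with $\omega\ge1$ on $(l,r)$ and $\omega\le1$ outside $[l,r]$. The difference of the two variances is therefore
$$
\int_0^1(\lambda-l)(\lambda-r)(\tilde f-f)\,d\lambda\le0 .
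$$
It follows that $\sigma'(t)=\tilde k'(t)/k'(\sigma(t))\le1$. Thus $t\sigma'\le t\le\sigma$, and
$$
\sigma(t)/t\ \text{ is nonincreasing and at least }1. \tag{2.2}
$$
Since $k'<0$, we also have
$$
D_{\tilde k}(t)=pk(\sigma)+2t\sigma'k'(\sigma)-tk(\sigma)^2\ge D_k(\sigma(t)),
$$
which proves (C).

*Step 2.* Let $g=\inf_\mu G(\mu;k)$. Then $g\le0$, because $p$ is the minimax value, and we may assume $g>-\infty$. For $s\ge1$ put $k_s(t)=k(st)$. By (2.1),
$$
D_{k_s}(t)=D_k(st)+(s-1)tk_s(t)^2 .
$$
The law $N_p(\sqrt s\,\theta,sI_p)$ of $\sqrt s\,X$ is a mixture of the laws $N_p(\theta',I_p)$. Hence $E_\mu D_k(sT)\ge g$, and
$$
G(\mu;k_s)\ge g+(s-1)E_\mu[Tk_s(T)^2]. \tag{2.3}
$$

*Step 3.* The density of $T$ is
$$
\frac{t^{\nu-1}e^{-\mu-t}F(\mu t)}{\Gamma(\nu)},\qquad F(y)=\sum_{j\ge0}\frac{\Gamma(\nu)\,y^j}{j!\,\Gamma(\nu+j)}. \tag{2.4}
$$
The ratio of the $j$th coefficients of $F'$ and $F$ is $1/(\nu+j)$, which decreases to zero. So $F'/F$ decreases to zero (see Maruyama, 1998, Lemma 2.1), and
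$$
\kappa(t)=1-\mu F'(\mu t)/F(\mu t)
$$
is bounded and nondecreasing, with limit $1$. We have $t^{\nu-1}(pk+2tk')=2(t^\nu k)'$, so integration by parts in (2.1) gives
$$
G(\mu;k)=E_\mu[Tk(2\kappa-k)]=E_\mu[T\kappa^2]-E_\mu[T(k-\kappa)^2]. \tag{2.5}
$$
The same formula holds for $\tilde k$ and $k_s$.

Fix $\mu$. If $\tilde k(0)\le\kappa(0)$, then $0<\tilde k\le\kappa$ everywhere, and $G(\mu;\tilde k)>0$ by (2.5). Otherwise $\tilde k(t_0)=\kappa(t_0)$ for some $t_0>0$. Choose $s=\sigma(t_0)/t_0$. By (2.2),
$$
\kappa\le\tilde k\le k_s\quad\text{on }(0,t_0],\qquad k_s\le\tilde k\le\kappa\quad\text{on }[t_0,\infty).
$$
Thus $|\tilde k-\kappa|\le|k_s-\kappa|$ everywhere. Now (2.5) and (2.3) give $G(\mu;\tilde k)\ge G(\mu;k_s)\ge g$. If $h$ is strictly decreasing, then $s>1$ and the last inequality is strict. This proves (A) and (B). ∎

### 2.2. Stein's Condition for $\delta_{a,b}$

Now let $\pi(\lambda)=\lambda^{-a}(1-\lambda)^b$, so that $\delta_\pi=\delta_{a,b}$. We write $D$ and $G$, or $D_{a,b}$ and $G_{a,b}$, for the functions in (2.1). Put
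$$
q=\nu-a+1>0,\qquad \varepsilon=a+\nu-3=p-2-q,\qquad c=q+b+1,\qquad d=\varepsilon-2b,
$$
and let $\psi(t)=tk(t)=\phi_{a,b}(2t)/2$ and $z(t)=\psi(t)-q$.

We use the following facts from Maruyama (1998, Section 2.1 and Theorem 2.1). With $M$ denoting Kummer's confluent hypergeometric function,
$$
z(t)=-q\,M(b,c,t)/M(b+1,c,t). \tag{2.6}
$$
This function tends to $0$ as $t\to\infty$. It is increasing if $b\ge0$. If $-1<b<0$, it first increases and then decreases. By analyticity, these monotonicities are strict.

Since $m(t)\propto M(q,c,-t)$, Kummer's equation gives $tm''+(c+t)m'+qm=0$. This is equivalent to the Riccati equation
$$
tz'=\psi(z-b)-tz. \tag{2.7}
$$
Such equations are a standard tool for ratios of Kummer functions; see Segura (2024). From (2.1) and (2.7),
$$
S(t):=tD(t)=2tz'+\psi(\varepsilon-z)=\psi(z+d)-2tz. \tag{2.8}
$$
The facts quoted above show that $z'\ge0$ wherever $z\le0$. Consequently,
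$$
\text{if }\varepsilon>0\text{ and }z(t)\le0,\text{ then }D(t)>0. \tag{2.9}
$$
Likewise, $D>0$ everywhere if $\varepsilon\ge0$ and $b\ge0$.

By Watson's lemma, $m(t)=\Gamma(q)t^{-q}\{1-qb/t+O(t^{-2})\}$, locally uniformly in $(a,b)$. The expansion may be differentiated twice in $t$ and once in $b$, because the derivatives are Laplace integrals of the same kind. Hence $z=-qb/t+O(t^{-2})$ and, locally uniformly in $(a,b)$,
$$
D(t)=\frac{q\varepsilon}{t}+\frac{bq(p-2\varepsilon)}{t^2}+O(t^{-3}),\qquad
\frac{\partial D(t)}{\partial b}=\frac{q(p-2\varepsilon)}{t^2}+O(t^{-3}). \tag{2.10}
$$

**THEOREM 2.2.** *Let $3-\nu<a<1+\nu$ and $-1<b<0$. The cubic*
$$
Q(y)=(y^2-qd)(y-\varepsilon)-2y(y+d)
$$
*has exactly one zero $z_*$ in $(0,d)$. Put $t_*=(z_*+q)(z_*+d)/(2z_*)$.*

(A) *The set $\{t:D(t)<0\}$ is empty or is an interval $(t_1,t_2)$ with $0<t_1<t_2<\infty$.*

(B) *Condition (1.1) holds if and only if*
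$$
q\,M(b,c,t_*)+z_*M(b+1,c,t_*)\ge0 .
$$

*Proof.* We have $Q(0)=qd\varepsilon>0$ and $Q(d)=d\{-2b(d-q)-4d\}<0$. So $Q$ has one zero in each of $(-\infty,0)$, $(0,d)$ and $(d,\infty)$. Since $0<\varepsilon<d$ and $Q(\varepsilon)<0$, we have $z_*<\varepsilon$.

Let $v=z+(q+d)/2$. Differentiating the last form of (2.8) gives $S'=-2z+2(v-t)z'$. On the set where $z>0$, substitute
$$
2tz'=S+\psi(z-\varepsilon),\qquad \frac{\psi}{t}=\frac{2z+S/t}{z+d},\qquad 2zv-\psi(z+d)=z^2-qd .
$$
The result is
$$
S'=AS+\frac{Q(z)}{z+d},\qquad A=\frac1t\Big\{v-t+\frac{(z-\varepsilon)v}{z+d}\Big\}. \tag{2.11}
$$

To prove (A), let $(t_1,t_2)$ be a component of $\{D<0\}$. We have $t_1>0$ because $D(0)=pk(0)>0$, and $t_2<\infty$ by (2.10). By (2.9), $z>0$ on $[t_1,t_2]$. At either end point, $S=0$ and $\psi<t$ give $\psi(z+d)=2tz>2\psi z$, so $z<d$ there.

The function $S\exp(-\int A)$ vanishes at $t_1$ and $t_2$ and is negative between them. By (2.11), its derivative has the sign of $Q(z)$. The mean value theorem therefore gives points of $(t_1,t_2)$ arbitrarily near $t_1$ with $z>z_*$, and points arbitrarily near $t_2$ with $z<z_*$.

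By unimodality, the set $J=\{t:z(t)>z_*\}$ is empty or a bounded open interval. We have just shown that, if $\{D<0\}$ is nonempty, then $J$ is nonempty and its right end point belongs to every component of $\{D<0\}$. So there is at most one component.

To prove (B), note that wherever $z(t)=z_*$, (2.8) gives
$$
S=2z_*(t_*-t),\qquad 2tz'=2z_*(t_*-t)+\psi(z_*-\varepsilon).
$$
Suppose that $J$ is nonempty. At its left end point $z'\ge0$, so that point is less than $t_*$. At its right end point, $S<0$ exactly when that point exceeds $t_*$. Hence $\{D<0\}$ is nonempty if and only if $t_*\in J$. By (2.6), this proves (B). ∎

### 2.3. Admissibility and Minimaxity

**THEOREM 2.3.** *Let $p\ge3$. There are functions $b_p$ and $\bar b_p$ on $[3-p/2,\,1+p/2)$, with $b_p$ continuous, for which the following hold.*

(A) *For $a<1+p/2$ and $b>-1$, the estimator $\delta_{a,b}$ is minimax if and only if $a\ge3-p/2$ and $b\ge b_p(a)$. It satisfies (1.1) if and only if $a\ge3-p/2$ and $b\ge\bar b_p(a)$.*

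(B) *We have $b_p(3-p/2)=\bar b_p(3-p/2)=0$. For $3-p/2<a<1+p/2$,*
$$
-1<b_p(a)<\bar b_p(a)<0 .
$$

(C) *For $3-p/2<a<1+p/2$, the equations*
$$
R(\theta,\delta_{a,b})=p,\qquad\frac{\partial}{\partial\mu}R(\theta,\delta_{a,b})=0 \tag{2.12}
$$
*have exactly one solution $(b,\mu)\in(-1,\infty)\times(0,\infty)$. Its first coordinate is $b_p(a)$.*

*Proof.* As $\mu\to\infty$, $T/\mu\to1$ in probability and $\Pr_\mu(T<\mu/2)$ is exponentially small. Hence, for bounded $u$ and $j=1,2$,
$$
\lim_{t\to\infty}t^ju(t)=u_\infty\quad\Longrightarrow\quad\lim_{\mu\to\infty}\mu^jE_\mu u(T)=u_\infty . \tag{2.13}
$$
This holds uniformly over families of functions for which the bound and the convergence are uniform. By (2.10), $D_{a,b}$ is bounded locally uniformly in $(a,b)$. Thus $G_{a,b}(\mu)$ is jointly continuous, and
$$
\mu\,G_{a,b}(\mu)\to q\varepsilon\quad\text{locally uniformly in }(a,b). \tag{2.14}
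$$

*Existence of the thresholds.* If $\varepsilon<0$, then (2.14) excludes minimaxity, and hence also (1.1). Let $\varepsilon\ge0$, and consider the set of $b$ for which $\delta_{a,b}$ is minimax and its subset on which (1.1) holds. Both contain $0$ and are closed in $(-1,\infty)$. If either contains $b$, it contains every $b'>b$, by Theorem 2.1 with $h(\lambda)=(1-\lambda)^{b'-b}$.

As $b\downarrow-1$, we have $k(t)\to1$ for each $t$, and so $R(\theta,\delta_{a,b})\to\|\theta\|^2$. Taking $\|\theta\|^2>p$ shows that neither set contains values near $-1$. This proves (A), with $-1<b_p\le\bar b_p\le0$.

If $\varepsilon=0$ and $b<0$, then (2.10) and (2.13) give $\mu^2G(\mu)\to bqp<0$. So both thresholds vanish at $a=3-p/2$.

*Existence of a solution of (2.12).* Let $\varepsilon>0$. Take $b^{(n)}\uparrow b_p(a)$ with $b^{(n)}<b_p(a)$, and choose $\mu_n$ with $G_{a,b^{(n)}}(\mu_n)<0$. By (2.14), the $\mu_n$ are bounded. At a limit point $\mu_*$, the nonnegative function $G_{a,b_p(a)}$ vanishes. By (2.5), $G(0)=E_0[Tk(2-k)]>0$. Hence $\mu_*$ is an interior minimum, and $(b_p(a),\mu_*)$ solves (2.12).

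Since $D(0)>0$, a zero of $G$ forces $D$ to be negative somewhere. So (1.1) fails at $b=b_p(a)$, which gives $b_p(a)<\bar b_p(a)$. Also $D_{a,0}>0$ on $[0,\infty)$. By continuity and (2.10), the same is true for $b$ near $0$, so $\bar b_p(a)<0$. This proves (B).

*Uniqueness.* We use a variation diminishing argument in the manner of Karlin (1968). Let $(b,\mu_*)$ be any solution of (2.12). Then $D$ is negative somewhere, so $b<0$. By Theorem 2.2, $D<0$ on an interval $(t_1,t_2)$ and $D\ge0$ elsewhere. By (2.4),
$$
e^\mu G(\mu)=\sum_{j\ge0}\frac{I_j\,\mu^j}{j!\,\Gamma(\nu+j)},\qquad I_j=\int_0^\infty t^{\nu+j-1}e^{-t}D(t)\,dt .
$$
Let $i<j<l$. As a function of $t^{l-i}$, the power $t^{j-i}$ is increasing, strictly concave and zero at the origin. Its chord through the points corresponding to $t_1$ and $t_2$ gives $\alpha_1,\alpha_2>0$ such that $\alpha_1t^i+\alpha_2t^l-t^j$ is negative on $(t_1,t_2)$ and positive for $t>0$ outside $[t_1,t_2]$. Therefore
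$$
\alpha_1I_i+\alpha_2I_l>I_j .
$$
So $(I_i,I_j,I_l)$ cannot have the signs $(-,+,-)$, and the sequence $(I_j)$ has at most two sign changes.

By Descartes' rule for power series (Pólya and Szegő, 1976, Part V, Chapter 1), $G$ has at most two positive zeros, counted with multiplicity. Thus $\mu_*$ is its only zero and has multiplicity exactly two. As $G(0)>0$, it follows that $G\ge0$, and so $b\ge b_p(a)$. Theorem 2.1(B) excludes $b>b_p(a)$. This proves (C).

*Continuity.* The set of minimax pairs $(a,b)$ is closed in the parameter region, so $b_p$ is lower semicontinuous. If $\varepsilon>0$ and $b>b_p(a)$, then $G_{a,b}>0$ by Theorem 2.1(B). By joint continuity and (2.14), $G_{a',b}>0$ for $a'$ near $a$. This gives upper semicontinuity for $\varepsilon>0$. At $\varepsilon=0$ it follows from $b_p\le0=b_p(3-p/2)$. ∎

For admissibility we use the following theorem of Brown (1971), in the form given by Maruyama (1998, Theorem 2.2). The estimator $\delta_\pi$ is inadmissible if
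$$
\int_1^\infty\{r^{p-1}m(r^2/2)\}^{-1}\,dr
$$
is finite. It is admissible if this integral is infinite and $\delta_\pi(x)-x$ is bounded.

**THEOREM 2.4.** *Let $p\ge3$, $a<1+p/2$ and $b>-1$. Then $\delta_{a,b}$ is admissible and minimax if and only if $3-p/2\le a\le2$ and $b\ge b_p(a)$. In that case, the estimator with mixing density $\lambda^{-a}(1-\lambda)^bh(\lambda)$ is also admissible and minimax, for every nonincreasing log-concave $h\ge0$ on $(0,1)$ that is not identically zero.*

*Proof.* Such an $h$ has $0<h(0+)<\infty$. For this mixing density, therefore,
$$
m(t)\sim h(0+)\Gamma(q)t^{-q},\qquad -m'(t)\sim h(0+)\Gamma(q+1)t^{-q-1}.
$$
So $\delta_\pi(x)-x$ is bounded, and Brown's integrand is of exact order $r^{3-2a}$. The estimator is thus admissible exactly when $a\le2$. The statements on minimaxity follow from Theorems 2.3(A) and 2.1(A). ∎

### 2.4. The Size of the Class

We compare the two thresholds, first in a fixed dimension.

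**THEOREM 2.5.** *Fix $p\ge3$. As $\varepsilon=a+p/2-3\downarrow0$,*
$$
b_p(a)\sim-\frac{2\varepsilon}p\log\frac1\varepsilon,\qquad \bar b_p(a)\sim-\frac{\varepsilon}p\log\frac1\varepsilon .
$$

*Proof.* All bounds and limits at infinity below are uniform in $0\le\varepsilon\le1/2$ and $-1/2\le b\le0$. Let $m_0$ and $k_0$ denote $m$ and $k$ at $b=0$. For $b=0$, integration by parts gives $z=-e^{-t}/m_0$. By (2.8), therefore,
$$
D_{a,b}=\varepsilon u_1+bu_2+u_3,
$$
where
$$
u_1=k_0,\qquad u_2=\int_0^1(\partial_bD)_{a,sb}\,ds,\qquad u_3=(2-k_0)e^{-t}/m_0 .
$$
Take $(H,\alpha)=(D,1)$ or $(G,2)$. We claim that $H=\varepsilon H_1+bH_2+H_3$, where $H_1>0$, $H_2$ is bounded, and
$$
yH_1(y)\to q,\qquad y^2H_2(y)\to q(p-2\varepsilon),\qquad C^{-1}e^{-y/\alpha}\le H_3(y)\le C(1+y)^pe^{-y/\alpha}.
$$
For $D$, take $H_i=u_i$ and use (2.10) and $m_0(t)\asymp(1+t)^{-q}$. For $G$, take $H_i(\mu)=E_\mu u_i(T)$ and use (2.13) together with
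$$
E_\theta[f(X)e^{-T}]=2^{-\nu}e^{-\mu/2}Ef(Y),\qquad Y\sim N_p(\theta/2,I_p/2).
$$

Put $L=\log(1/\varepsilon)$ and $b=-\gamma\varepsilon L/p$, where $\gamma>0$ is fixed and $\gamma\ne\alpha$. Fix $\gamma'$ strictly between $\gamma$ and $\alpha$. As $\varepsilon\downarrow0$, uniformly in $y\ge\gamma'L$,
$$
\varepsilon H_1(y)+bH_2(y)=\frac{q\varepsilon}{y}\Big\{1-\frac{\gamma L}{y}+o(1)\Big\}. \tag{2.15}
$$

Suppose that $\gamma<\alpha$. Then (2.15) is positive for $y\ge\gamma'L$. For $y\le\gamma'L$ we have $H_3\ge C^{-1}\varepsilon^{\gamma'/\alpha}$, which exceeds $|bH_2|=O(\varepsilon L)$. So $H>0$ everywhere for small $\varepsilon$.

Suppose that $\gamma>\alpha$. At $y=\gamma'L$, (2.15) is negative and of exact order $\varepsilon/L$, while $H_3=O(L^p\varepsilon^{\gamma'/\alpha})=o(\varepsilon/L)$. So $H(\gamma'L)<0$ for small $\varepsilon$.

Both assertions now follow from Theorem 2.3(A). ∎

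In high dimensions both thresholds approach $-1$, and the ratio of their distances from $-1$ grows faster than any power of $p$.

**THEOREM 2.6.** *Fix a real number $a$. As $p\to\infty$,*
$$
-\log\{1+b_p(a)\}=\frac{1-\log2}{2}\,p+(1+o(1))\sqrt{\tfrac38\,p\log p},
$$
$$
-\log\{1+\bar b_p(a)\}=\frac{1-\log2}{2}\,p+O(\log p).
$$

*Proof.* Let $\ell=(3\nu\log p)^{1/2}$. For a sequence $\xi=O(\ell)$, put $t_0=p+\xi$ and $t_\pm=t_0\pm2\log p$, and choose $b$ so that
$$
\beta:=b+1=t_0^qe^{-t_0}/\Gamma(q).
$$
Since $q=\nu+O(1)$, Stirling's formula gives
$$
-\log\beta=(1-\log2)\nu+\xi/2+O(\log p). \tag{2.16}
$$
Throughout, $p$ is large. In particular, $-1<b<0$ and $d=\nu+O(1)$.

*Step 1: bounds on $k$.* Let $\rho(t)=\beta\Gamma(q)t^{-q}e^t$. Then $\rho(t_0)=1$ and $(\log\rho)'=1/2+o(1)$ on $[t_-,t_+]$. Hence $\rho(t_\pm)=p^{\pm1+o(1)}$.

With $B$ the beta function, we have $m(t)\ge e^{-t}B(q,\beta)$ and $\beta B(q,\beta)\to1$. Also $(1-k(t))m(t)\le\Gamma(q)t^{-q}$. Therefore
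$$
1-k(t_-)\le(1+o(1))\rho(t_-)=p^{-1+o(1)}.
$$

Next consider the integral $m(t_+)$ divided by $\Gamma(q)t_+^{-q}$. Let $V$ be a gamma variable with shape $q$ and rate $t_+$, and fix $\eta\in(1/2,1)$. The whole normalized integral is at least $\Pr(V<1)\to1$. The part over $(\eta,1-1/p)$ is at most $p\Pr(V>\eta)\to0$. The part over $(1-1/p,1)$ is at most $e^{t_+/p}/\rho(t_+)\to0$. Hence $k(t_+)\le1/2+o(1)$. As $k$ is decreasing,
$$
t(1-k)^2\le1\quad(t\le t_-),\qquad t(1-k)^2\ge p/5\quad(t\ge t_+). \tag{2.17}
$$

*Step 2: bounds on $D$.* By (2.8), $D=2q-t+t(1-k)^2+(d-q)k$. So there is a constant $C_0$, depending only on $a$, such that for all $t$ and $\mu$,
$$
|D(t)-\{p-t+t(1-k)^2\}|\le C_0,\qquad |G(\mu)-\{\nu-\mu+E_\mu[T(1-k)^2]\}|\le C_0. \tag{2.18}
$$
Step 1 gives $z(t_-)>0$, so $z>0$ on $[t_-,\infty)$ by unimodality. It also gives $t_+z(t_+)=o(p^2)$. At any $t\ge t_+$ with $tz=p^2/16$, (2.7) would give
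$$
(tz)'=z+(q+z)(z-b)-tz\le\Big\{\frac9{256}-\frac1{16}+o(1)\Big\}p^2<0 .
$$
Hence $tz$ never reaches $p^2/16$ on $[t_+,\infty)$. By (2.8),
$$
tD(t)\ge qd-p^2/8\ge p^2/10\qquad(t\ge t_+). \tag{2.19}
$$

*Step 3: the threshold $\bar b_p$.* If $\xi=3\log p$, then $D(t_-)<0$ by (2.17) and (2.18). If $\xi=-3\log p$, then $D>0$ on $[0,t_+]$ by (2.18), and on $[t_+,\infty)$ by (2.19). With (2.16) and Theorem 2.3(A), this proves the second assertion.

*Step 4: a tail estimate.* If $\mu=\nu+O(\ell)$ and $y\sim\gamma\ell$ with $\gamma>0$ fixed, then
$$
\Pr\nolimits_\mu(T-\nu-\mu>y)=p^{-\gamma^2/2+o(1)}. \tag{2.20}
$$
Indeed, taking $\theta$ with equal positive coordinates, we can write
$$
T-\nu-\mu=\sum_{i=1}^p\{Z_i+(Z_i^2-1)/2\}+(\sqrt{\mu/\nu}-1)\sum_{i=1}^pZ_i
$$
with independent standard normal $Z_i$. The first sum has variance $3\nu$. By Cramér's theorem (Feller, 1971, Section XVI.7), its upper tail is asymptotic to the normal tail at $o(p^{1/6})$ standard deviations. The second term is normal with variance $O(\log p)$, so its absolute value exceeds $\log^2p$ with probability smaller than any power of $p$. This proves (2.20).

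*Step 5: the threshold $b_p$.* Let $\xi=\gamma\ell$.

Suppose first that $\gamma>1$. Take $1<\gamma'<\gamma$ and $\mu=\nu+(\gamma-\gamma')\ell$. Since $\operatorname{Var}_\mu T=\nu+2\mu=O(p)$, we have $E_\mu[T;T>2p]=O(1)$. By (2.17) and (2.20),
$$
E_\mu[T(1-k)^2]\le2p\Pr\nolimits_\mu(T>t_-)+O(1)=o(\sqrt p).
$$
So $G(\mu)<0$ by (2.18), and $\delta_{a,b}$ is not minimax.

Suppose next that $0<\gamma<1$. Fix $\zeta$ with $1/2<\zeta<1-\gamma^2/2$, and write $y=\mu-\nu$. If $y\le-C_0$, then $G(\mu)\ge0$ by (2.18). If $-C_0\le y\le p^\zeta$, then (2.17), (2.20) and the stochastic monotonicity of $T$ in $\mu$ give
$$
E_\mu[T(1-k)^2]\ge\frac p5\Pr\nolimits_{\nu-C_0}(T>t_+)=p^{1-\gamma^2/2+o(1)}>y+C_0,
$$
so $G(\mu)>0$.

Finally let $y\ge p^\zeta$. The inequalities of Chebyshev and Markov give, uniformly in $y$,
$$
\Pr\nolimits_\mu(T<t_+)\le\frac{8(p+y)}{y^2}=o(1),\qquad \Pr\nolimits_\mu\{T>2(p+y)\}\le\frac12 .
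$$
By (2.18), $D\ge-p$ on $[0,t_+]$. Together with (2.19), this yields
$$
G(\mu)\ge\Big\{\frac12-o(1)\Big\}\frac{p^2}{20(p+y)}-\frac{8p(p+y)}{y^2}>0,
$$
because $(p+y)^2/(py^2)\to0$ uniformly in $y\ge p^\zeta$. Thus $\delta_{a,b}$ is minimax.

Since $\ell/2=\sqrt{3p\log p/8}$, the first assertion follows from (2.16) and Theorem 2.3(A). ∎
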